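# A Breakdown Radius for Covariate Adjustment under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When an adjustment set rests on expert claims about causal direction, its breakdown radius counts how many of those claims must be wrong before the set can be invalid. The radius was recently shown to be attained by retracting claims, assuming that there are no hidden confounders, and was computed by a search with exponential worst-case cost. We remove both the assumption and the exponential cost. Monotone reachability and the closed forms for the distance and the radius hold for every partial ancestral graph without selection bias, for sets of treatments and outcomes, and with any chosen variables declared unconfounded. A cheapest failure, under arbitrary nonnegative weights on claims and on confounded variables, is found by polynomially many minimum cuts. All valid adjustment sets have the same radius. The restriction to claims of causation is necessary: once claims of non-causation are admitted, monotone reachability fails on twelve variables.

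## 1 Introduction

Conditional independences rarely determine a causal graph, so analysts settle the remaining directions from background knowledge before choosing an adjustment set $Z$. Anonymous (2026) measure the resulting dependence on that knowledge by the *breakdown radius*, the distance from the analyst's knowledge state to the nearest state in which $Z$ fails. Their main theorem says that retractions alone reach a nearest failure. It follows that the radius is the least number of asserted or entailed orientations contradicted by a directed acyclic graph (DAG) in which $Z$ is invalid.

That theorem assumes causal sufficiency, and so excludes the usual objection to covariate adjustment, an unmeasured confounder. The two sources of error interact. An orientation can be the only reason that a hidden confounder is ruled out, and then a set with infinite radius under sufficiency can be broken by one wrong claim (Section 4). We develop the radius without this assumption.

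**Contributions.**

- We prove monotone reachability, and the closed forms for the distance and the radius, over all causal graphs with hidden variables that fit the observed independences (Theorem 1). Theorem 1 and Corollary 1 of Anonymous (2026) are the case of one treatment, one outcome and no hidden variables.
- We compute the radius in polynomial time in this generality (Theorem 2). Claims may carry weights, and the absence of hidden causes may itself be priced as a fallible assumption. The radius does not depend on which valid set is chosen (Corollary 1).
- We show that every part of Theorem 1 becomes false if the analyst may also assert that one variable does not cause another (Proposition 1).

## 2 Related work

**Distances and robustness of adjustment.** Taeb et al. (2026) define distances between graphs through the covering relation of model inclusion and apply them to adjustment. Anonymous (2026) specialise this to one equivalence class of DAGs. The definitions in Section 4 adapt theirs, and the passage from gradedness to the closed forms follows their argument. Their algorithm combines a retraction search with a SAT solver. Guo & Perković (2021) separate the possible effects in a class of DAGs by orienting edges at the treatment, an idea that reappears in Lemma 3.

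**Background knowledge with hidden variables.** Wang et al. (2022) and Venkateswaran & Perković (2024) give orientation rules for knowledge about edge marks. Wang & Zhou (2026) identify all entailed marks in polynomial time when the knowledge consists of tails, and prove NP-hardness when it contains one arrowhead. These works derive the consequences of correct knowledge. We optimise over the ways in which it can be wrong.

**Transformations of ancestral graphs.** Our main external tool is the loyal equivalent graph of Zhang & Spirtes (2005), and Lemma 1 uses their route between equivalent graphs. The link between invisible edges and hidden common causes is due to Zhang (2008b).

## 3 Preliminaries

**Graphs.** A causal DAG with hidden variables is represented by its latent projection, an acyclic directed mixed graph (ADMG) $H$ on the observed variables $V$. An edge $a\leftrightarrow b$ records a hidden common cause and may accompany $a\to b$. We write $C(H)$ for the set of vertices on bidirected edges, and $*$ for an unspecified mark. Every vertex is its own ancestor and descendant.

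A walk is *open* given $Z$ if its colliders are in $Z$ and its other interior vertices are not. Two sets are m-separated by $Z$ if no open walk joins them, and graphs with the same m-separations are *equivalent*. A path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is an ADMG in which no bidirected edge joins a vertex to one of its ancestors and no inducing path joins nonadjacent vertices.

An edge $a\to b$ of a MAG is *visible* if it has a *witness*. This is a path $c\mathbin{*\!\!\to}q_1\leftrightarrow\dots\leftrightarrow q_k=a$, $k\ge1$, in which every $q_i$ is a parent of $b$, and $c\neq b$ is not adjacent to $b$. A path $c,q_1,\dots,q_k,b$ with $k\ge2$ *discriminates* $q_k$ if $c$ and $b$ are nonadjacent and $q_1,\dots,q_{k-1}$ are colliders on it and parents of $b$.

A partial ancestral graph (PAG) $\mathcal P$ shows the marks shared by an equivalence class $[\mathcal P]$ of MAGs and has circles elsewhere. It has $n$ vertices and $m$ edges. Let $Q$ be the undirected graph on $V$ formed by the edges with two circles. An orientation of $Q$ is *moral* if it is acyclic and the parents of each vertex form a clique. A member of $[\mathcal P]$ is *loyal* if all its bidirected edges are bidirected in $\mathcal P$.

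**Published results.** We use the following.

- **(F1)** (Richardson & Spirtes, 2002.) Join $a$ and $b$ whenever $H$ has an inducing path between them, by $a\to b$ if $a$ is an ancestor of $b$, and by $a\leftrightarrow b$ if neither is an ancestor of the other. The result $M(H)$ is a MAG with the m-separations and the ancestor relation of $H$.
- **(F2)** (Spirtes & Richardson, 1996.) Two MAGs are equivalent if and only if they share their adjacencies and unshielded colliders, and each vertex discriminated by the same path in both is a collider on that path in both or in neither.
- **(F3)** (Zhang & Spirtes, 2005, Lemma 1, Proposition 2, and Theorem 1 with its proof.) (a) If $a\to b$ is invisible and is the only directed path from $a$ to $b$, replacing it by $a\leftrightarrow b$ gives an equivalent MAG. (b) Every MAG can be made loyal by replacing bidirected edges with directed ones, one at a time, through equivalent MAGs.
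- **(F4)** (Ali et al., 2005; Zhang, 2008a.) $Q$ is chordal. If $p\mathbin{*\!\!\to}a$ is in $\mathcal P$ and $ab$ is an edge of $Q$, then $p\mathbin{*\!\!\to}b$ is in $\mathcal P$. Turning every $\circ\!\!\to$ into $\to$ and orienting $Q$ morally gives a member of $[\mathcal P]$.
- **(F5)** (Chickering, 1995.) Any two moral orientations of $Q$ are joined, through moral orientations, by single reversals of edges on which they differ. Each reversed edge is *covered*: its two ends have the same other parents.
- **(F6)** (Meek, 1995.) If a set of arcs extends to a moral orientation of $Q$, one extension can be found in polynomial time, and Meek's rules R1–R4 produce exactly the arcs common to all extensions.

**Adjustment.** Let $X,Y,Z\subseteq V$ be disjoint, with $X$ and $Y$ nonempty. A walk from $X$ to $Y$ is *proper* if it visits $X$ only at its start. A vertex outside $X$ on a proper directed path is *causal*. The set $Z$ is a valid adjustment set in $H$ if and only if both of the following hold (Shpitser et al., 2010; Perković et al., 2018; van der Zander et al., 2019):

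1. $Z$ contains no descendant of a causal vertex.
2. $Z$ m-separates $X$ from $Y$ once the first edges of all proper directed paths are deleted.

Otherwise $Z$ *fails* in $H$.

**Standing assumptions.** The PAG is correct and there is no selection bias. A set $U\subseteq V$, possibly empty, is known to be free of hidden confounding.

## 4 The geometry of knowledge states under hidden confounding

The causal graphs under consideration form the class

$$\mathcal H=\{H: M(H)\in[\mathcal P],\ C(H)\cap U=\emptyset\},$$

which we assume nonempty. For $a,b$ adjacent in $\mathcal P$, the *claim* $a\to b$ says that $a$ is an ancestor of $b$. It does not deny that the two are confounded. The set $T(H)$ of claims true in $H$ is the set of directed edges of $M(H)$.

**Definition 1 (Knowledge states).** A set $\mathcal K$ of claims is *consistent* if $[\mathcal K]=\{H\in\mathcal H:\mathcal K\subseteq T(H)\}$ is nonempty, and then $G=[\mathcal K]$ is a *knowledge state*. Its *closure claims* are

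$$\mathcal K_G=\bigcap_{H\in G}T(H)\ \setminus\ \bigcap_{H\in\mathcal H}T(H).$$

States are ordered by inclusion. A *retraction* is an upward covering step, and $d$ is the shortest-path distance in the undirected graph of covering pairs.

**Definition 2 (Breakdown radius).** $Z$ fails in a state if it fails in some member, and is valid there otherwise. For $Z$ valid in $G_0$, the radius $r_{\rm val}$ is the least $d(G_0,G)$ over states $G$ in which $Z$ fails, with $\min\emptyset=\infty$.

When $U=V$, the class $\mathcal H$ is a Markov equivalence class of DAGs, and these are the definitions of Anonymous (2026).

**A running example.** Take the independences of $s\to x\to y\leftarrow t$, the claim $s\to x$, and $Z=\emptyset$ for the effect of $x$ on $y$. With $U=V$, the set is valid in both DAGs of the class, so $r_{\rm val}=\infty$. With $U=\emptyset$, it is still valid under the claim, which makes $x\to y$ visible. However, $s\leftarrow x\to y\leftarrow t$ together with $x\leftrightarrow y$ has the same independences and contradicts only one closure claim. By the next theorem, $r_{\rm val}=1$.

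**Lemma 1 (Shared claims can be kept).** Any $H,H'\in\mathcal H$ are joined by a sequence in $\mathcal H$ whose members all satisfy $T(H)\cap T(H')$, and in which each step falsifies at most one claim.

**Theorem 1 (Monotone reachability under hidden confounding).** For every $\mathcal P$ and $U$, and every $Z$ valid in a state $G_0$:

(a) Covering states differ in exactly one closure claim, and $d(G,G')=|\mathcal K_G\triangle\mathcal K_{G'}|$ for all states $G,G'$.

(b) If $r_{\rm val}<\infty$, a failing state is reached from $G_0$ by $r_{\rm val}$ retractions.

(c) $r_{\rm val}=\min\{|\mathcal K_{G_0}\setminus T(H)|: H\in\mathcal H,\ Z\text{ fails in }H\}$.

Thus $Z$ is valid whenever the true graph lies in $\mathcal H$ and contradicts fewer than $r_{\rm val}$ closure claims, however many hidden variables it has. All proofs are in Appendix A.

## 5 Exact computation by minimum cuts

Fix a consistent set $\mathcal K$. Give its claims nonnegative rational weights $w$, with $w=0$ on other arcs, and give the vertices nonnegative rational weights $h$. Put

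$$\ell(H)=w(\mathcal K\setminus T(H)),\qquad \operatorname{cost}(H)=\ell(H)+h(C(H)).$$

The second term prices the assumption that a variable is unconfounded. The radius is the least cost of a failure when $\mathcal K=\mathcal K_{G_0}$, $w=1$ and $h=0$.

The loyal graphs correspond to the moral orientations of $Q$, agree outside $Q$, and all lie in $\mathcal H$ (Lemma 8). Call an edge $x\to v$ of a MAG *exposed* if it is invisible and begins a proper directed path.

**Lemma 2 (One added hidden cause suffices).**

(a) If $a\to b$ is invisible in a MAG $M$, then $M+(a\leftrightarrow b)$ has MAG $M$. If the edge is exposed, every adjustment set fails in $M+(a\leftrightarrow b)$.

(b) If $Z$ fails in $H\in\mathcal H$, there is a loyal $L$ with $T(L)\supseteq T(H)$ such that either $Z$ fails in $L$, or $L$ has an exposed edge with both ends in $C(H)$.

The first kind of failure can always be traced to a single arc.

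**Lemma 3 (One arc decides).** If $Z$ is valid in some loyal graph and fails in the loyal graph $L$, then $L$ has an arc on $Q$ such that $Z$ fails in every loyal graph containing that arc.

**Lemma 4 (Pulling a vertex forward).** Let $L$ be loyal and let $O$ be a set of $Q$-neighbours of a vertex $x$. One minimum cut on at most $n+1$ nodes yields a loyal graph $\operatorname{Pull}(L,x,O)$ that contains $x\to o$ for every $o\in O$ and, subject to this, reverses arcs of $L$ of least total weight.

The second kind of failure imposes conditions at two vertices: $x\to v$ must be invisible, and $v$ must lead to $Y$. They can be met one after the other at no loss. Let $O(x,v)$ be the set of $Q$-neighbours of $x$ that are distinct from $v$ and not adjacent to $v$ in $\mathcal P$.

**Lemma 5 (Two pulls suffice).** Let $Z$ be valid in loyal graphs $L_0$ and $L$, where $\mathcal K\subseteq T(L_0)$, and let $x\to v$ be exposed in $L$. There is a graph $L_1$, equal to $L_0$ or to some $\operatorname{Pull}(L_0,v,\{a\})$, for which one of the following holds:

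- $Z$ fails in $L_1$, and $\ell(L_1)\le\ell(L)$.
- $x\to v$ is exposed in $L_2=\operatorname{Pull}(L_1,x,O(x,v))$, and $\ell(L_2)\le\ell(L)$.

**Algorithm 1 (Cheapest failure).**

1. Find a loyal $L_0$ satisfying $\mathcal K$, and list it as a candidate.
2. For each ordered pair $(v,a)$ adjacent in $Q$, list $L_{v,a}=\operatorname{Pull}(L_0,v,\{a\})$.
3. For each $x\in X\setminus U$, each neighbour $v\notin U$ of $x$ in $\mathcal P$, and each $L_1$ among $L_0$ and the $L_{v,a}$, compute $L_2=\operatorname{Pull}(L_1,x,O(x,v))$. If $x\to v$ is exposed in $L_2$, list $L_2+(x\leftrightarrow v)$.
4. Return a cheapest candidate in which $Z$ fails, or $\infty$ if there is none.

**Theorem 2 (Polynomial-time computation).** Algorithm 1 returns a graph of least cost among all $H\in\mathcal H$ in which $Z$ fails, or $\infty$ if none exists. It uses at most $5|X|m$ minimum cuts on at most $n+1$ nodes each, and polynomial additional time. In particular, $r_{\rm val}$ is computable in polynomial time from $\mathcal P$, $U$, $X$, $Y$, $Z$ and the asserted claims.

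**Corollary 1 (The radius belongs to the query).** Let $Z$ be valid in $G_0$. If $Z$ fails in a state $G\supseteq G_0$, then every adjustment set fails in $G$. Hence all sets valid in $G_0$ have the same radius.

Anonymous (2026, Appendix F) observe equal radii in one example and suggest that they can differ in others. Corollary 1 with $U=V$ shows that they cannot.

## 6 Claims of non-causation break monotone reachability

Between adjacent vertices of a DAG, denying that $a$ causes $b$ amounts to asserting $b\to a$. With hidden variables the denial is weaker, since it also allows $a\leftrightarrow b$. One could therefore admit denials as further claims, so that $T(H)$ lists every mark of $M(H)$, and keep Definitions 1 and 2.

**Proposition 1.** With this enlarged set of claims and $U=\emptyset$, there are a PAG on twelve vertices, a treatment, an outcome, a state $G_0$ and a set $Z$ valid in $G_0$ with the following properties:

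- Some covering pair differs in twelve closure claims.
- $r_{\rm val}\le2$, but no failing state is within two retractions of $G_0$.
- Every graph of $\mathcal H$ in which $Z$ fails contradicts at least three closure claims of $G_0$.

The construction contains two equivalent MAGs that differ in twelve marks and have no equivalent MAG strictly between them. It therefore also refutes the conjecture of Zhang & Spirtes (2005) that equivalent MAGs can always be joined, through equivalent MAGs, by single changes of only the marks at which they differ.

## 7 Limitations and conclusion

**Limitations.** Errors in the PAG and selection bias are not covered, and claims concern adjacent pairs. We do not extend the effect-scale results of Anonymous (2026), and we report no experiments.

**Conclusion.** For claims of causation, the breakdown radius needs neither causal sufficiency nor exponential search. It is a property of the query and the knowledge, so the choice among valid adjustment sets can be made on other grounds, such as efficiency.

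## A Proofs

### A.1 Walks, witnesses and loyal graphs

The first lemma is a walk form of the adjustment criterion, as in Henckel et al. (2024).

**Lemma 6.** $Z$ is valid in $H$ if and only if the open proper walks are exactly the directed proper walks. In that case no causal vertex has a descendant in $Z\cup X$.

*Proof.* Suppose $Z$ is valid. Directed proper walks are open by condition 1. Consider an open proper walk that is not directed. If its first edge begins a proper directed path, its first collider lies in $Z$ and descends from a causal vertex, against condition 1. Otherwise the walk violates condition 2.

Conversely, assume the walk property, so that proper directed paths avoid $Z$. Suppose a directed path leads from a causal vertex $u$ to a first vertex $t\in Z\cup X$. If $t\in Z$, insert the round trip from $u$ to $t$ into a proper directed path through $u$. If $t\in X$, go backwards from $t$ to $u$ and then forwards to $Y$. Either walk is proper, open and not directed, a contradiction. This gives condition 1 and the last assertion. If a walk violated condition 2, its part from the last visit to $X$ would be proper, open and not directed. ∎

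In particular, adding edges preserves failure. The next lemma uses an induction of Zhang & Spirtes (2005).

**Lemma 7.** Let $c,q_1,\dots,q_k=a$ be a witness for $a\to b$ in a MAG. If an equivalent MAG has all the arrowheads of this path, then it contains $a\to b$, with the same witness.

*Proof.* Suppose $q_1,\dots,q_{i-1}$ are parents of $b$ in the second MAG. In both graphs, $c,q_1,\dots,q_i,b$ is an unshielded triple (if $i=1$) or discriminates $q_i$. By (F2), $q_i$ is a non-collider on it in the second MAG, so $q_i\to b$ there. ∎

Call two vertices *linked* in $H$ if an inducing path of bidirected edges joins them. If an inducing path between $a$ and $b$ has a tail at $a$, then $a$ is an ancestor of $b$, by acyclicity. Hence the ends of a bidirected edge of $M(H)$ are linked.

**Lemma 8.**

(a) An edge of $\mathcal P$ with both ends in one component of $Q$ belongs to $Q$.

(b) The loyal graphs are exactly those constructed in (F4).

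(c) If $ab$ is an edge of $Q$ and a loyal graph has an edge $p\mathbin{*\!\!\to}a$ outside $Q$, then it has an edge $p\mathbin{*\!\!\to}b$ outside $Q$ with the same mark at $p$.

(d) $C(L)\subseteq C(M(H))\subseteq C(H)$ for every loyal $L$ and every $H\in\mathcal H$.

*Proof.* (a) An edge outside $Q$ has an arrowhead in $\mathcal P$, say $p\mathbin{*\!\!\to}a$. By (F4), $p$ sends an arrowhead to each successive vertex of a $Q$-path from $a$, so that path cannot reach $p$.

(b) The graphs of (F4) are loyal. Conversely, a loyal graph directs every edge that is not bidirected in $\mathcal P$. Its orientation of $Q$ is moral by (a), because unshielded colliders appear in $\mathcal P$.

(c) The edge exists by (b) and (F4). By (F3b), each orientation of $ab$ occurs in a loyal graph. So different marks at $p$ would give a loyal graph with $p\to a\to b\leftrightarrow p$ or $p\to b\to a\leftrightarrow p$, which is impossible.

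(d) Bidirected edges of $L$ occur in $M(H)$, and the ends of bidirected edges of $M(H)$ are linked in $H$. ∎

We also use a consequence of (F2).

**(★)** A chordless path that is directed in one member of $[\mathcal P]$ has no collider in any member. It is therefore directed in every member in which its first edge points forward.

A shortest directed path in a MAG, or in an induced subgraph of one, is chordless.

### A.2 The geometry

*Proof of Lemma 1.* Go from $H$ to $M(H)$, and by (F3b) to a loyal $L$. These steps falsify no claim, and each makes at most one new claim true. Do the same from $H'$ to a loyal $L'$. Join $L$ to $L'$ by (F5), which keeps their common arcs and falsifies one claim per step. Then follow the second sequence backwards to $H'$. By Lemma 8(d), every graph visited lies in $\mathcal H$. ∎

*Proof of Theorem 1.* Disregard the claims true throughout $\mathcal H$. The sets $\mathcal K_G$ are then exactly the intersections of nonempty families of sets $T(H)$, and $G\subseteq G'$ if and only if $\mathcal K_{G'}\subseteq\mathcal K_G$.

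(a) Let $G\subsetneq G'$, and join some $H\in G$ to some $H'\in G'\setminus G$ by Lemma 1. The sequence stays in $G'$. Its first member $H''$ outside $G$ falsifies exactly one claim $e\in\mathcal K_G$. So $\mathcal K_G\setminus\{e\}=\mathcal K_G\cap T(H'')$ is the set of closure claims of a state strictly above $G$ and contained in $G'$. If $G'$ covers $G$, that state is $G'$.

It follows that $d(G,G')\ge|\mathcal K_G\triangle\mathcal K_{G'}|$ for any two states. Equality is attained by saturated chains from each of them to the state with closure claims $\mathcal K_G\cap\mathcal K_{G'}$.

(b, c) If $Z$ fails in $H$, the state with closure claims $\mathcal K_{G_0}\cap T(H)$ contains $H$ and is reached by $|\mathcal K_{G_0}\setminus T(H)|$ retractions. Conversely, a failing state $G$ contains a failing graph $H$, and

$$|\mathcal K_{G_0}\setminus T(H)|\le|\mathcal K_{G_0}\setminus\mathcal K_G|\le d(G_0,G).$$

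Together these prove both parts. ∎

### A.3 Reduction to loyal graphs

**Lemma 9.** If $Z$ fails in $H$ and is valid in $M=M(H)$, then $M$ has an exposed edge with both ends in $C(H)$.

*Proof.* Let $\bar H$ have the directed edges of $M$ and a bidirected edge for every pair linked in $H$. It contains both $H$ and $M$, and has the adjacencies of $M$. Call $a\leftrightarrow b$ *extra* if $a\to b$ is in $M$. We first show:

**(C)** If $a\to b$, $a\leftrightarrow b$ and $c\mathbin{*\!\!\to}a$ are in $\bar H$, with $c\ne b$, then so is $c\mathbin{*\!\!\to}b$ with the same mark at $c$.

Indeed, $H$ has an inducing path from $c$ to $a$ with an arrowhead at $a$, and it can be taken bidirected if $c\leftrightarrow a$. Append a bidirected inducing path from $a$ to $b$. All interior vertices of the resulting walk are colliders and ancestors of $c$ or $b$, so removing repetitions leaves an inducing path. If $c\leftrightarrow a$, this path links $c$ and $b$. If $c\to a$, it gives $c\to b$ in $M$.

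Applying (C) backwards along a supposed witness would make its first vertex adjacent to $b$. So the edge $a\to b$ beside an extra edge is invisible in $M$.

Now $Z$ fails in $\bar H$, whose directed walks are those of $M$. Hence $\bar H$ has a proper open walk that is not directed. Choose a shortest one and, among those, one with the fewest extra edges. Since $Z$ is valid in $M$, it uses an extra edge $a\leftrightarrow b$, where $a\to b$.

Suppose this occurrence of $a$ is a collider $c\mathbin{*\!\!\to}a\leftrightarrow b$, so $a\in Z$.

- If $c\neq b$, the shortcut from (C) gives a shorter proper open walk, which must be directed. It contains $c\to b$. Replacing this by $c\to a\to b$ gives a proper directed walk of $M$ through $Z$, a contradiction.
- If $c=b$, delete the round trip $b\leftrightarrow a\leftrightarrow b$. As $b$ is visited twice, it is not the start. If $b\in Z$, the merged visit is a collider. If $b\notin Z$, the edge before it has a tail at $b$. In both cases the shorter walk is proper, open and not directed, a contradiction.

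So $a$ is not a collider, and replacing $a\leftrightarrow b$ by $a\to b$ keeps the walk open. By minimality the new walk is directed. An edge before $a$ would have made $a$ a collider, so $a$ is the start. Thus $a\to b$ is exposed, and its ends are linked in $H$. ∎

*Proof of Lemma 2.* (a) The first assertion is essentially Zhang's (2008b). Ancestors are unchanged, so it suffices to exclude an inducing path between vertices nonadjacent in $M$. Such a path uses the new edge. Let $s$ be its endpoint on the side of $a$. If $s=a$, use $a\to b$ instead of the new edge. Otherwise move from $a$ towards $s$, and stop at the first vertex $c$ that is $s$ or is not a parent of $b$. By invisibility, $c$ is adjacent to $b$. The edge is not $b\to c$, because $c$ sends an arrowhead to a parent of $b$. So it is $c\mathbin{*\!\!\to}b$, and it is bidirected unless $c=s$. Use it as a shortcut. In either case we obtain an inducing path of $M$, a contradiction.

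If the edge is exposed, a valid set must avoid a proper directed path beginning with it. That path is then also open when its first edge is replaced by $a\leftrightarrow b$.

(b) Let $M(H)=M_0,\dots,M_k=L$ be given by (F3b). We show by induction that $Z$ fails in $M_t$, or $M_t$ has an exposed edge with both ends in $C(H)$. Lemma 9 gives the case $t=0$.

An exposed edge of $M_t$ stays exposed in $M_{t+1}$, by Lemma 7, because $M_t$ has every arrowhead of $M_{t+1}$. Suppose instead that $Z$ fails in $M_t$, and that the step replaces $a\leftrightarrow b$ by $a\to b$. By Lemma 7 again, $a\to b$ is invisible in $M_{t+1}$. By (a), the graph $H'=M_{t+1}+(a\leftrightarrow b)$ has MAG $M_{t+1}$. It contains $M_t$, so $Z$ fails in it, and $C(H')=C(M_t)\subseteq C(H)$. Lemma 9 applied to $H'$ completes the step. ∎

### A.4 Failure in a loyal graph

**Lemma 10.** Let loyal graphs $L$ and $L'$ differ by reversing a covered edge of $Q$. If $Z$ fails in $L$ and is valid in $L'$, then that edge begins a proper directed path in one of them.

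*Proof.* Let $L$ contain $a\to b$, and suppose the conclusion is false. By covering and Lemma 8(c), an edge into $a$ or $b$ from a third vertex can be *redirected* into the other, keeping its far mark.

Suppose first that a proper directed path of $L$ meets $Z$. It must use $a\to b$, and so contains $p\to a\to b$. The shortcut $p\to b$ gives a proper directed path of $L'$, so $a$ is the only vertex of the original path in $Z$. In $L'$ the original path has the collider $p\to a\leftarrow b$ and is open, a contradiction.

Otherwise $L$ has a proper open walk $\omega$ that is not directed. Consider its maximal stretches inside $\{a,b\}$ that contain an edge. Call an end of a stretch *inward* if the adjoining edge of $\omega$ has an arrowhead there, and *outward* otherwise, including at an end of $\omega$. An outward end lies outside $Z$. Replace each stretch as follows, redirecting inward edges when necessary.

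- If both ends are inward, $b$ is a collider and lies in $Z$. Keep only $b$.
- If exactly one end is outward, keep only that end.
- If both are outward, keep the two ends, merged if they are equal and otherwise joined by the edge of $L'$.

The result $\omega'$ is a proper open walk of $L'$, hence directed. So all edges of $\omega$ outside the stretches point forward, and $\omega$ must at some point step from $b$ to $a$.

If this is its first step, then $\omega'$ begins with $b\to a$, which we excluded. Otherwise that visit to $b$ is entered through an arrowhead, so it is a collider and $b\in Z$. A stretch at the start of a proper walk has only one edge, so this stretch is not at the start. It therefore has an inward first end and an outward last end, which must be $a$. Hence $\omega'$ contains an edge $p\to a$ with $p\neq b$. Replacing it by $p\to b\to a$ gives a proper directed walk of $L'$ through $Z$, a contradiction. ∎

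*Proof of Lemma 3.* Follow (F5) from a loyal graph in which $Z$ is valid to $L$. Some step goes from $L'$, where $Z$ is valid, to $L''$, where it fails. The new arc $e$ belongs to $L$. By Lemma 10, its ends are some $x\in X$ and $v\notin X$, and both graphs contain a directed path $\pi$ from $v$ to $Y$ that avoids $X$. Take $\pi$ shortest, and let $L^*$ be any loyal graph containing $e$.

Suppose $e$ is $v\to x$. Validity in $L'$ implies that $\pi$ avoids $Z$. By (★), $x\leftarrow v$ followed by $\pi$ is open in $L^*$, so $Z$ fails there.

Suppose $e$ is $x\to v$. Validity in $L'$ implies that $\pi$ meets $Z$, so $\pi$ has a second vertex $v_2$. If $v\to v_2$ in $L^*$, then (★) gives a proper directed path through $Z$. Otherwise $x,v,v_2$ is a collider in $L^*$ but not in $L'$, so $x$ and $v_2$ are adjacent. Their edge is $x\to v_2$ in $L''$, and hence in $L'$. Validity in $L'$ now shows that $v$ is the only vertex of $\pi$ in $Z$. In $L^*$, the edge $x\to v$ followed by $\pi$ has $v$ as its only collider. This path is open and not directed, so $Z$ fails. ∎

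### A.5 The cuts

*Proof of Lemma 4.* Work inside $Q$, with the orientation given by $L$. List the set $W$ of ancestors of $x$ in topological order as $u_1,\dots,u_k=x$.

Suppose all of $u_1,\dots,u_{j-1}$ are ancestors of $u_j$. Then $u_{j-1}\to u_j$, and by morality every other parent of $u_j$ is a parent of $u_{j-1}$. So the supposition holds for $j-1$ as well, and by downward induction for every $j$. Consequently, the children of $u_i$ in $W$ are $u_{i+1},\dots,u_{\rho(u_i)}$ for some index $\rho(u_i)$, where we put $\rho(x)=k$. Two vertices of $W$ are adjacent exactly when their intervals $[i,\rho(u_i)]$ meet. Also, $\rho=k$ exactly at $x$ and its parents.

Call $B\subseteq W\setminus\{x\}$ *admissible* if it contains $O\cap W$ and every $a\in W$ with $\rho(a)<k$ that has a neighbour in $B$. Put

$$\partial B=\{a\to b:\ a\in B,\ b\in W,\ \text{and } (b\notin B\text{ or }\rho(b)>\rho(a))\}.$$

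*(i) If $B$ is admissible, reversing $\partial B$ gives a moral orientation in which $x$ points to all of $O$.*

This orientation is induced by the following order: first $W\setminus B$ in its old order, then $B$ by decreasing $\rho$ with ties in the old order, then $V\setminus W$ in an old topological order. So it is acyclic, $x$ precedes $O$, and no vertex outside $B$ gains a parent. Let $a\in B$. Its parents outside $B$ have $\rho=k$ by admissibility, and those in $B$ have $\rho\ge\rho(a)$. Their intervals meet that of $a$, so they all contain $\rho(a)$. Hence the parents form a clique.

*(ii) Let $D$ be a moral orientation in which $x$ points to all of $O$, and let $B_D$ be the set of $D$-descendants of $x$ in $W\setminus\{x\}$. Then $B_D$ is admissible and $D$ reverses all of $\partial B_D$.*

A non-descendant of $x$ that is adjacent to a descendant is a parent of that descendant. Applying morality backwards along a directed path from $x$ makes it a parent of $x$. This proves admissibility.

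Now let $a\to b$ belong to $\partial B_D$. If $b\notin B_D$, keeping this arc in $D$ would put $b$ in $B_D$ or close a cycle at $x$. If $\rho(b)>\rho(a)$, then $b$ is the only neighbour of $a$ on the path $b,u_{\rho(b)},\dots,u_k$. So there is a chordless path $a,b,\dots,x$. Keeping $a\to b$ would direct this entire path towards $x$ and close a cycle.

By (i) and (ii), it suffices to minimise $w(\partial B)$ over admissible sets. Build a network on $W$ and a new source, with sink $x$. Each arc $a\to b$ in $W$ contributes capacity $w(a\to b)$ from $a$ to $x$ if $\rho(b)>\rho(a)$, and from $a$ to $b$ otherwise. Enforce admissibility by infinite capacities, as in Picard (1976): from the source to $O\cap W$, and into each vertex with $\rho<k$ from each of its neighbours in $W$. The finite cuts are then the admissible sets $B$, with capacity $w(\partial B)$, and $W\setminus\{x\}$ is one of them.

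Define $\operatorname{Pull}(L,x,O)$ by an inclusion-minimal minimiser $B$. For its orientation $D$, the order in (i) gives $B_D\subseteq B$, and (ii) shows that $B_D$ is a minimiser. Hence $B=B_D$. ∎

*Proof of Lemma 5.* Let $\pi$ be a shortest directed path in $L$ from $v$ to $Y$ that avoids $X$. It avoids $Z$. By (★), $Z$ fails in any loyal graph containing $v\to x$, so every loyal graph in which $Z$ is valid contains $x\to v$.

If $\pi$ begins with an arc $v\to a$ on $Q$, let $O_1=\{a\}$, and otherwise let $O_1=\emptyset$. Put $L_1=\operatorname{Pull}(L_0,v,O_1)$, which equals $L_0$ in the second case. Then $\ell(L_1)\le\ell(L)$, and $\pi$ is directed in $L_1$ by (★). We may assume that $Z$ is valid in $L_1$. Let $W$ be the set of ancestors of $x$ along $Q$ in $L_0$. Note that $v\notin W$.

*Step 1: in neither $L$ nor $L_1$ does a directed $Q$-path lead from $v$ to $W$.* Suppose one does, and take a shortest one, ending in $q\to p$ with $p\in W$. By acyclicity, $p\neq x$. By Lemma 8(a), $xv$ is an edge of $Q$. So $W$ is an initial segment of the ancestors of $v$ along $Q$ in $L_0$, listed as in Lemma 4.

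By (★), the path has no collider in $L_0$. Each of its vertices is therefore an ancestor of $p$ or $v$ there, and belongs to that list. Thus $p$ precedes $x$, and its neighbour $q$ follows $x$. The interval structure gives $p\to x$ in $L_0$. In particular $p\notin Y$, since $Z$ is valid in $L_0$.

In the graph containing the directed path, $v$ is causal, so by Lemma 6 its descendants avoid $Z\cup X$. Going backwards from $p$ to $v$ and then along $\pi$ is therefore open given $Z\cup X$. By equivalence, $L_0$ also has a walk from $p$ to $Y$ that is open given $Z\cup X$. Prefix it with $x\leftarrow p$, and keep the part from the last visit to $X$. This part is proper, is open given $Z$, and has an arrowhead at its start. That contradicts validity in $L_0$.

*Step 2: the two costs add.* Let $B_1$ and $B_2$ be the sets chosen by the two pulls. The members of $B_1$ descend from $v$ along $Q$ in $L_1$, so $B_1$ avoids $W$ by Step 1. Since $W$ is closed under $Q$-parents in $L_0$, no arc of $\partial B_1$ touches $W$. The network for the second pull is thus the same as for $\operatorname{Pull}(L_0,x,O(x,v))$, and

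$$\ell(L_2)=w(\partial B_1)+w(\partial B_2).$$

In $L$, the vertex $v$ points to $O_1$, and $x$ points to all of $O(x,v)$ because $x\to v$ is invisible. Statement (ii) in the proof of Lemma 4 gives admissible sets $B_1^*$ and $B_2^*$ for the two networks such that $L$ reverses $\partial B_1^*$ and $\partial B_2^*$. The tails of the first set of arcs lie outside $W$, by Step 1, and those of the second lie inside $W$. The two sets are disjoint, so

$$\ell(L)\ge w(\partial B_1^*)+w(\partial B_2^*)\ge\ell(L_2).$$

*Step 3: $x\to v$ is exposed in $L_2$.* The second pull changes only edges within $W$. It keeps all edges at $v$, so $x\to v$ followed by $\pi$ is directed in $L_2$ by (★).

Suppose $x\to v$ has a witness $c,q_1,\dots,q_k=x$ in $L_2$, and take a shortest one. Its first edge is not in $Q$. For $k=1$, this is because $x$ points to all of $O(x,v)$. For $k>1$, Lemma 8(c) would otherwise give $c\leftrightarrow q_2$ and a shorter witness. The remaining edges are bidirected, so the whole path lies outside $Q$ and has the same marks in $L$. By Lemma 7, $x\to v$ is visible in $L$, a contradiction. ∎

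*Proof of Theorem 2.* The graph $L_0$ exists by (F3b) and is found by (F6). All candidates lie in $\mathcal H$, by Lemmas 8(d) and 2(a).

Let $Z$ fail in $H\in\mathcal H$. It suffices to find a failing candidate $H^*$ with $\ell(H^*)\le\ell(H)$ and $C(H^*)\subseteq C(H)$. For loyal candidates, the inclusion is Lemma 8(d). If $Z$ fails in $L_0$, take $L_0$. Otherwise take $L$ from Lemma 2(b), so that $\ell(L)\le\ell(H)$.

- If $Z$ fails in $L$, Lemma 3 supplies an arc $v\to a$. Then $Z$ fails in $L_{v,a}$, and $\ell(L_{v,a})\le\ell(L)$ by Lemma 4.
- Otherwise $L$ has an exposed edge $x\to v$ with $x,v\in C(H)$, so $x,v\notin U$. Lemmas 5 and 2(a) give the candidate $L_1$ or $L_2+(x\leftrightarrow v)$.

Step 2 of the algorithm uses at most $2m$ cuts. Step 3 uses at most $\sum_v(1+\deg_Q v)\le3m$ for each $x$, summing over its neighbours $v$. Visibility and validity are decided by reachability searches.

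For $r_{\rm val}$, take $\mathcal K=\mathcal K_{G_0}$, $w=1$ and $h=0$, and apply Theorem 1(c). Every candidate satisfies the claims outside $Q$, so only the part of $\mathcal K_{G_0}$ on $Q$ is needed. We show that this part is the Meek closure of the asserted arcs on $Q$. By (F6) and Lemma 8 it is no larger. Conversely, the rules are sound in every member of $[\mathcal P]$:

- R1 holds because unshielded triples of $Q$ are non-colliders.
- R2 is transitivity of ancestry.
- R3 never applies, since its premise contains an unshielded collider.
- In R4, $a$ is a $Q$-neighbour of nonadjacent vertices $c$ and $b$, and $c$ is an ancestor of $b$. As a non-collider between them, $a$ is an ancestor of one of them, and hence of $b$. ∎

*Proof of Corollary 1.* Apply Lemma 2(b) to a member $H\in G$ in which $Z$ fails. The resulting loyal graph $L$ lies in $G$. If it has an exposed edge $x\to v$ with both ends in $C(H)$, then $L+(x\leftrightarrow v)$ lies in $G$ and has no valid set.

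Otherwise $Z$ fails in $L$. The sequence (F5) from a loyal member of $G_0$ to $L$ stays in $G$. By Lemma 10, two of its members differ only in an edge $xv$ with $x\in X$, and share a directed path $\pi$ from $v$ to $Y$ that avoids $X$. A set valid in the member with $x\to v$ avoids $\pi$, and therefore fails in the member with $v\to x$. Equality of the radii follows from Theorem 1(b). ∎

### A.6 Proof of Proposition 1

Take two blocks of vertices $a_i,b_i,c_i,d_i,e_i,f_i$, for $i=0,1$. Statements without subscripts apply to either block, and a prime denotes the other block. Two graphs $M$ and $N$ share the edges

$$b\to c,\quad b\to f,\quad d\to c,\quad d\to e,$$
$$a\leftrightarrow e,\quad a'\leftrightarrow f,\quad b'\leftrightarrow f,\quad e'\leftrightarrow f,\quad e'\leftrightarrow d.$$

Their remaining edges differ in six marks per block:

| mark | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
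| $M$ | $a\leftrightarrow b$ | $b\to e$ | $c\to e$ | $c\leftrightarrow f$ | $d\leftrightarrow f$ | $a'\to d$ |
| $N$ | $a\to b$ | $b\leftrightarrow e$ | $c\leftrightarrow e$ | $c\to f$ | $d\to f$ | $a'\leftrightarrow d$ |

Let $\alpha$ be the mark at $a'$ on $a'f$, and $\beta$ the mark at $a$ on $ae$. Marks take the subscript of the unprimed block. A mark is *switched* when it differs from its value in $M$.

**The two graphs are equivalent MAGs.** The vertices $e$ and $f$ have no children. For the others we have:

| vertex | other descendants in $M$ | arrowheads from, in $M$ | other descendants in $N$ | arrowheads from, in $N$ |
|---|---|---|---|---|
| $a$ | $c',d',e'$ | $b,e,f'$ | $b,c,f$ | $d',e,f'$ |
| $b$ | $c,e,f$ | $a,f'$ | $c,f$ | $a,e,f'$ |
| $c$ | $e$ | $b,d,f$ | $f$ | $b,d,e$ |
| $d$ | $c,e$ | $a',e',f$ | $c,e,f$ | $a',e'$ |

No vertex receives an arrowhead from a descendant, so both graphs are ancestral. An inducing path between nonadjacent vertices would then have at least two interior vertices, all with children, and consecutive ones joined by bidirected edges. Its interior would be $a\leftrightarrow b$ in $M$, or $a'\leftrightarrow d$ in $N$. Its endpoints would be $e,f'$ or $e',f$, which are adjacent. So both graphs are MAGs.

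Among the vertices sending arrowheads to $a$, $b$, $c$ or $d$, the only nonadjacent pair is $b,d$ at $c$, in both graphs. Hence the unshielded colliders agree.

A path that discriminates in both graphs would end in $q,r,z$, with $q\to z$ and $r\mathbin{*\!\!\to}q$ in both. Then either $q=b$, $z\in\{c,f\}$ and $r\in\{a,f'\}$, or $q=d$, $z\in\{c,e\}$ and $r\in\{a',e'\}$. In no case are $r$ and $z$ adjacent. By (F2), $M$ and $N$ are equivalent. Let $\mathcal P$ be their PAG, and identify each state with its set of MAGs.

**A cover that frees twelve marks.** Consider a member of $[\mathcal P]$ that has all marks common to $M$ and $N$. In the cyclic list $1_0,\dots,6_0,1_1,\dots,6_1$, switching one mark forces the next to be switched. Otherwise, for marks $1,\dots,6$ respectively, the graph would contain

$$a\to b\to e\leftrightarrow a,\qquad b\to c\to e\leftrightarrow b,\qquad e\leftrightarrow c\leftrightarrow f,$$
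$$d\to c\to f\leftrightarrow d,\qquad a'\to d\to f\leftrightarrow a',\qquad d\leftrightarrow a'\leftrightarrow b'.$$

Each of these is either non-ancestral or a new unshielded collider. So $\{M,N\}$ is a state, and it covers $\{M\}$.

**Some single switches.** Starting from $M$, in either block, we may switch $\alpha,5,4$ in that order, or $\beta,1$ in that order, and remain in $[\mathcal P]$ throughout.

The successive new edges are $a'\to f$, $d\to f$, $c\to f$ in the first sequence, and $a\to e$, $a\to b$ in the second. The only other new ancestor relations are from $a$ to its non-neighbours $c$ and $f$, so each graph is ancestral. Each is maximal by the argument for $M$. Each new edge is the only directed path between its ends, because those ends were joined by a bidirected edge before the step. It is also invisible:

- For $a'\to f$, arrowheads at $a'$ come from $b'$ and $e'$, both joined to $f$ by bidirected edges.
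- For $d\to f$, arrowheads at $d$ come from its parent $a'$, which is adjacent to $f$, and from $e'$, where $e'\leftrightarrow f$.
- For $c\to f$, arrowheads at $c$ come from its parents $b$ and $d$, both adjacent to $f$.
- For $a\to e$, a witness could use only $b$ and $f'$ besides $a$, since $f'$ is not a parent of $e$. Both are adjacent to $e$.
- For $a\to b$, the only arrowhead at $a$ comes from $f'$, and $f'\leftrightarrow b$.

By (F3a), each graph is equivalent to its predecessor.

**The query.** Let $X=\{c_0\}$, $Y=\{e_0\}$ and $Z=\{b_0,d_0\}$. Let $G_0$ prescribe every mark of $M$ except $\alpha_1$, so that it contains two MAGs.

We show that $Z$ is valid in any $H\in\mathcal H$ with $4_0$ unswitched, by an argument of Entner et al. (2013). Work in block $0$. The vertex $c$ is not an ancestor of $f$. It is not an ancestor of $b$ or $d$ either, being an unshielded collider between them. So proper directed walks avoid $Z$, and a proper open walk that is not directed must have an arrowhead at $c$.

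Since $f$ and $c$ are adjacent in $\mathcal P$, some walk from $f$ to $c$ is open given $Z$. Stopped at its first visit to $c$, it too has an arrowhead there. Joining the two walks would connect $f$ to $e$ given $\{b,c,d\}$. But this set separates them in $M$: the ancestors of these five vertices are $a',b,c,d,e,f$, and the only neighbours of $e$ among them are its parents $b,c,d$.

Thus $Z$ is valid in $G_0$. It fails in $N$, which contains $c_0\leftrightarrow e_0$. The path $G_0\supset\{M\}\subset\{M,N\}$ gives $r_{\rm val}\le2$.

**Failure needs two more switches.** We claim that any member of $[\mathcal P]$ with $4_0$ switched also has both marks of one of the following pairs switched:

$$(\alpha_0,5_0),\qquad(\beta_1,1_1),\qquad(5_1,4_1).$$

We use that unshielded non-colliders are shared by the class. If $6_0$ is unswitched, then $a_1\to d_0\to c_0\to f_0$, which switches the first pair.

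If $6_0$ is switched, then $a_1\to b_1\to c_1$, so $1_1$ is switched. Suppose $\beta_1$ is not, and work in block $1$. Then $a$ is not an ancestor of $e$, so neither is $c$, and therefore $c\to f$. This switches $4_1$. If $5_1$ were unswitched, we would have $d\to e$, and neither of $c,d$ could be an ancestor of the other. Then $f,d,c,e$ would be an inducing path between nonadjacent vertices. So the third pair is switched.

In particular, every failing graph contradicts at least three closure claims of $G_0$.

**Two retractions do not reach failure.** For a state $G\supseteq G_0$, call a mark *free* if it is switched in some member. Then $G$ consists of all members of $[\mathcal P]$ that differ from $M$ only at free marks.

We need one observation. Suppose $G'$ covers $G$, the mark $\mu$ is newly free in $G'$, and switching $\mu$ alone in some member of $G$ stays in $[\mathcal P]$. Then $\mu$ is the only newly free mark, because freeing it alone already gives a state strictly above $G$ and contained in $G'$.

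Each pair $(\mu,\nu)$ displayed above can be switched in that order, within $[\mathcal P]$, starting from a member of $G_0$. Let $G_1$ cover $G_0$. If $4_0$ were free in $G_1$, so would be some such $\mu$, contradicting the observation. Hence $Z$ is valid in $G_1$.

Let $G_2$ cover $G_1$, and suppose $Z$ fails in $G_2$. Then $4_0$ is newly free in $G_2$, and both marks of some pair $(\mu,\nu)$ are free there. The observation, applied to $G_1\subset G_2$, shows first that $\mu$ is already free in $G_1$, and then that $\nu$ is too. Applied to $G_0\subset G_1$, it shows that $\mu$ is the only newly free mark of $G_1$. This is a contradiction. ∎
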